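# Minimax Rationality of Reinforcement Learning Agents under Unknown Action Randomisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Storkey and He measure irrationality by the rational value risk. They create environment shifts by overriding an agent's actions at random, with a probability called the challenge level. This paper asks how rational an agent can be when the level in deployment is unknown. For returns in $[0,1]$, horizon $H$ and an arbitrary level, we prove that the minimax risk in the worst environment is

$$\frac1e-\frac{1+o(1)}{2\pi e}\sqrt{\frac{\log H}{H}}.$$

A lottery over agents trained at single levels attains this value, whereas the limit for memoryless agents is $1/2$. The second term comes from an asymmetry in transfer. On average over training levels, lowering the level by $\delta$ costs at most $\delta$ at any horizon, while raising it has a sharp cut-off at Fisher distance $\sqrt{\log H/H}$. We also classify general override rules at levels below $1/2$. The limiting minimax risk is always $1/e$ or $1$, and the signs in one inverse matrix decide which.

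## 1. Introduction

Reinforcement learning agents often act through unreliable hardware. Wheels slip and commands are lost, at rates seldom known during training. Qian et al. (2026) assess such agents by their *rational value risk*, the value lost along a deployment trajectory by not taking the best action at each step. Their experiments replace the agent's action by a uniformly random one with probability $\varepsilon$, the *challenge level*. They report that mismatched levels harm rationality and that domain randomisation helps.

Their bound on the effect of a shift grows with the horizon. It therefore gives no uniform guarantee over a range of levels as wide as theirs, from 0% to 70%. We ask:

> If the deployment level may be anywhere in a given range, how small a rational value risk can one agent guarantee?

One might expect no guarantee. Over a long horizon, nearby levels produce almost disjoint sets of trajectories, and the agent may have to make irreversible choices before it can estimate the level. Nevertheless, a risk of $1/e$ is always achievable. We show that this constant is optimal and determine the next term exactly (Theorem 3).

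The key quantity is the *rational stake*, the value that random actions would lose along the trained agent's own trajectories. It integrates to at most one over all levels. For a perfectly rational agent, a small stake also controls the loss at levels where the trajectory law is nearly singular to the training law (Theorems 1 and 2).

The guarantee depends on how actions are overridden. We identify exactly which rules admit it at levels below $1/2$ (Theorem 4). Uniform randomisation does, and sideways slipping in a grid world does not. Finally, the fraction of the optimal return that can be guaranteed is of order $H^{-1/2}$ (Theorem 5). To our knowledge, none of these worst-case quantities was previously determined.

### 1.1 Related Works

**Rationality under Environment Shifts.** Qian et al. (2026) bound their extrinsic gap by a multiple of $H^2$ times a Wasserstein distance. The simulation lemma (Kearns & Singh, 2002; Lobel & Parr, 2024) gives a risk of order $H|\varepsilon-\varepsilon'|$ here, and a change of measure improves $H$ to $\sqrt H$ at interior levels. For a fixed shift, all these bounds become trivial as $H$ grows.

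Randomised smoothing also certifies robustness by changing measure (Cohen et al., 2019; Kumar et al., 2022), sometimes with gradient information (Mohapatra et al., 2020). We use the Hölder step familiar from Rényi privacy (Mironov, 2017), applied to a quantity that optimality makes nonnegative.

**Domain Randomisation and Robust Control.** Chen et al. (2022) obtain sublinear sim-to-real gaps for communicating environments. We allow irreversible ones. Tessler et al. (2019) study adversarial overrides at a known rate, and Engelen et al. (2026) study the computational complexity of minimax regret. The fact that removing uniform noise cannot lower a trained agent's return is classical policy improvement (Kakade & Langford, 2002; Sutton & Barto, 2018, §5.4).

**Robust Pricing.** The constants $1/e$ and $1/2$, the logarithmic lottery and the equal-revenue prior come from Bergemann & Schlag (2008), who study a seller ignorant of a buyer's valuation. We contribute the reductions between that problem and ours, and the finite-horizon analysis. The matrices in Theorem 4 are inverse M-matrices (Johnson, 1982).

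## 2. Preliminaries

**Episodic Environments.** An environment has finite state and action spaces, horizon $H$, kernels $p_h$, rewards $r_h\ge0$ and an initial distribution. Every feasible trajectory has total reward at most $1$. The setting $r_h\in[0,1]$ of Qian et al. is included after division by $H$.

**Challenge Levels.** At level $\varepsilon$, each command is independently overridden, with probability $\varepsilon$, by a uniform action. The executed action determines the reward and the transition. The agent observes states and rewards, but is not told when an override occurs.

Policies may be randomised and depend on history. A *memoryless* policy draws its command using only the current state and step. Let $J_\varepsilon(\pi)$ be the expected return, $v(\varepsilon)=\max_\pi J_\varepsilon(\pi)$, and $V_h^\varepsilon$ the optimal value function. Define

$$q_h^\varepsilon(s,a)=r_h(s,a)+\mathbb E_{s'\sim p_h(\cdot\mid s,a)}V_{h+1}^\varepsilon(s'),$$

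and let $\bar q_h^\varepsilon(s)$ be its average over actions. The optimal action-value function is then $Q_h^\varepsilon=(1-\varepsilon)q_h^\varepsilon+\varepsilon\bar q_h^\varepsilon$. The *agent trained at level $\varepsilon$*, written $\hat\pi_\varepsilon$, is greedy for $q^\varepsilon$, with ties broken in a fixed order.

**Distance between Levels.** Fix a range $[0,\bar\varepsilon]$ with $0<\bar\varepsilon\le1$. We also index levels by the angle $\theta$, where $\varepsilon(\theta)=\sin^2(\theta/2)$. Put

$$\ell=2\arcsin\sqrt{\bar\varepsilon},\qquad w=\sqrt{\log H/H}.$$

Thus $\theta\in[0,\ell]$, and differences of angles are Fisher distances.

Two override indicators have Hellinger affinity $\cos((\theta-\theta')/2)$. Under any policy, the laws of the first $h$ steps at the two levels therefore satisfy

$$\mathrm{TV}\le\sqrt{1-\cos^{2h}\tfrac{\theta-\theta'}2}\le\tfrac12\sqrt h\,|\theta-\theta'|.\tag{1}$$

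## 3. Rationality Measures

### 3.1 Risk across Challenge Levels

**Definition 1 (rational value risk; Qian et al., 2026).** At deployment level $\varepsilon$,

$$\mathcal R_\varepsilon(\pi)=\sum_{h=1}^H\mathbb E^\pi_\varepsilon\Big[\max_aQ_h^\varepsilon(s_h,a)-Q_h^\varepsilon(s_h,a_h)\Big].$$

The sum telescopes to $v(\varepsilon)-J_\varepsilon(\pi)$.

**Definition 2 (minimax rational risk).** With the supremum over all environments of horizon $H$,

$$\Gamma_H=\sup_{\mathcal M}\ \min_\pi\ \max_{\varepsilon\le\bar\varepsilon}\ \mathcal R_\varepsilon(\pi).$$

Restricting $\pi$ to memoryless policies defines $\Gamma_H^{\rm mem}$.

*Remark 1.* The policy may depend on everything except the deployment level. Lower bounds on $\Gamma_H$ therefore apply to every training procedure, including domain randomisation with unlimited data.

**Definition 3 (rational stake).** Let $d_h^\varepsilon(s)=\max_aq_h^\varepsilon(s,a)-\bar q_h^\varepsilon(s)\ge0$ and $Z_\varepsilon=\sum_hd_h^\varepsilon(s_h)$. The rational stake is $\sigma(\varepsilon)=\mathbb E_\varepsilon^{\hat\pi_\varepsilon}Z_\varepsilon$.

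*Remark 2.* The stake is a training quantity. The empirical rational value risk of the uniform policy, computed on the trained agent's episodes against training-optimal actions, has mean $(1-\varepsilon)\sigma(\varepsilon)$.

### 3.2 Decomposition of the Risk

**Lemma 1 (decomposition).** For all levels $\varepsilon,\varepsilon'$,

$$\mathcal R_{\varepsilon'}(\hat\pi_\varepsilon)=\underbrace{v(\varepsilon')-v(\varepsilon)}_{\text{change of benchmark}}+\underbrace{(\varepsilon'-\varepsilon)\,\mathbb E_{\varepsilon'}^{\hat\pi_\varepsilon}Z_\varepsilon}_{\text{loss of return}}.$$

Moreover, $v$ is nonincreasing and $\int_0^1\sigma=v(0)-v(1)\le1$.

The proof is in Appendix B.

## 4. Rationality Theory

### 4.1 Transfer Bound

We begin with an agent trained at a single level.

**Theorem 1 (transfer bound).** The following hold in every environment.

(i) If $\varepsilon'\le\varepsilon$, then $J_{\varepsilon'}(\hat\pi_\varepsilon)\ge v(\varepsilon)$. Consequently, $\int_\delta^1\mathcal R_{\varepsilon-\delta}(\hat\pi_\varepsilon)\,d\varepsilon\le\delta$ for every $\delta\in(0,1)$.

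(ii) If $0<\varepsilon<\varepsilon'<1$ and $\alpha>1$, then

$$\mathcal R_{\varepsilon'}(\hat\pi_\varepsilon)\le v(\varepsilon)-J_{\varepsilon'}(\hat\pi_\varepsilon)\le2\Big[(\varepsilon'-\varepsilon)\,\sigma(\varepsilon)\,e^{HD_\alpha(\varepsilon'\|\varepsilon)}\Big]^{1-1/\alpha},$$

where $D_\alpha$ is the Rényi divergence between Bernoulli laws.

**Proof Sketch.** The loss of return is the deployment mean of the nonnegative variable $(\varepsilon'-\varepsilon)Z_\varepsilon$. A stopping argument truncates this variable at one, at the cost of a factor two. Hölder's inequality then replaces the deployment mean by the training mean. Appendix B has the details.

### 4.2 A Cut-off for Upward Shifts

Consider the largest possible average risk after an upward shift of $tw$:

$$\Psi_H(t)=\sup_{\mathcal M}\frac1\ell\int_0^{\ell-tw}\mathcal R_{\theta+tw}(\hat\pi_\theta)\,d\theta.$$

**Theorem 2 (cut-off).** As $H\to\infty$,

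$$\Psi_H(t)=H^{-(1-t)^2/2+o(1)}\quad(0<t<1),\qquad\Psi_H(t)\to1\quad(t>1).$$

The generic bound (1) is trivial here for every $t>0$. Theorem 1 still gives a polynomially small risk, with the optimal exponent.

**Proof Sketch.** At a typical level the stake is $O(1)$, so the bracket in Theorem 1 is $H^{-1/2+\alpha t^2/2+o(1)}$. We choose $\alpha=1/t$. For the lower bound, the agent is paid more for promising fewer overrides. Its optimal promise leaves a margin of only about $w$. See Appendix C.

### 4.3 Main Result

**Theorem 3 (minimax rational risk).** For every $H$, we have $\Gamma_H\le1/e$ and $\Gamma_H^{\rm mem}\le1/2$. As $H\to\infty$,

$$\Gamma_H=\frac1e-\frac{1+o(1)}{2e\ell}\sqrt{\frac{\log H}{H}},\qquad\Gamma_H^{\rm mem}\to\frac12.$$

Both upper bounds on $\Gamma_H$ are achieved by drawing a random level before the episode and following the agent trained at that level. The bound $1/2$ is achieved by training at one level.

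For the full range of levels, $\ell=\pi$. In the worst case and in the limit, domain randomisation gives a memoryless agent no advantage over one well-chosen level. An agent that remembers a single random draw does strictly better. Estimating the level during the episode improves neither term of the expansion.

**Proof Sketch.** By Theorem 1(i), training at level $\varepsilon$ resembles posting the price $v(\varepsilon)$. The agent collects at least that price whenever deployment is no noisier than training. This gives $1/e$.

Theorem 1(ii) shows that the price is almost collected up to a further distance $w$. Nature therefore has effectively $N\approx\ell/w$ valuations to choose from, and the resulting game has value about $(1-1/N)^N$.

The lower bound must deal with the fact that committing reliably through noisy actions reveals information about the level. We present offers in increasing order of price. A failed acceptance then points towards a cheaper offer, which has already expired, so the information is useless. The full proof is in Appendix D.

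### 4.4 Other Override Rules

Fix an action set and a stochastic matrix $K\ne I$. At level $\varepsilon$, let command $a$ be executed as $b$ with probability $K_\varepsilon(a,b)$, where $K_\varepsilon=(1-\varepsilon)I+\varepsilon K$. Define $\Gamma_H(K)$ and $\Gamma_H^{\rm mem}(K)$ as in Definition 2, over environments with this action set. For $\varepsilon<1/2$, the matrix $K_\varepsilon$ is strictly diagonally dominant and hence invertible.

**Theorem 4 (dichotomy).** Let $0<\bar\varepsilon<1/2$.

(i) If $K_{\bar\varepsilon}^{-1}$ has no positive off-diagonal entry, then $\Gamma_H(K)\le1/e$ and $\Gamma_H^{\rm mem}(K)\le1/2$. These bounds are the limits as $H\to\infty$.

(ii) Otherwise, both quantities tend to $1$.

Uniform randomisation has $K_\varepsilon^{-1}=(I-\varepsilon K)/(1-\varepsilon)$, so it falls under (i), even with two actions.

Suppose instead that a grid move slips to one of the two perpendicular moves, with equal probabilities. The entry of $K_\varepsilon^{-1}$ between opposite moves is $\varepsilon^2/(2(1-\varepsilon)(1-2\varepsilon))>0$. This rule falls under (ii), however small $\bar\varepsilon$ is. Appendix E proves the theorem.

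### 4.5 Relative Rationality

When optimal returns are small, a ratio is more informative than a difference.

**Theorem 5 (relative guarantee).** Let $\bar\varepsilon<1$. There are $c,C>0$, depending only on $\bar\varepsilon$, with the following properties. Every environment has a policy with $J_\varepsilon\ge cH^{-1/2}v(\varepsilon)$ for all $\varepsilon\le\bar\varepsilon$. Some environment has no such policy when $c$ is replaced by $C$.

The proof is in Appendix F.

## 5. Empirically Testable Hypotheses

Our theorems concern exactly trained agents and worst-case environments, and we report no experiments. They suggest three hypotheses for learned agents.

**H1: Direction of the Shift.** Training above the deployment level is typically safer than training equally far below it.

**H2: The Stake Predicts Transfer.** Agents with a smaller rational stake tolerate larger increases in the level.

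**H3: The Override Rule Matters.** Transfer observed under uniform randomisation need not persist under sideways slipping.

## 6. Conclusions and Future Works

An unknown challenge level costs at most $1/e$ in rational value risk. We have determined the leading finite-horizon correction, the limit for memoryless agents, and the override rules for which the guarantee survives. Two questions remain open.

**Fixed Action Sets.** Our lower bound for the second term uses $H^3$ actions. For a fixed action set we prove the limit $1/e$, but not the rate of convergence.

**Bounded Rationality in Training.** The transfer bounds use optimality even at rarely visited states. We do not know their sharp form for agents that only have small training risk.

## A. Notation

| Symbol | Description |
|---|---|
| $\varepsilon,\ \theta$ | A challenge level and its angle, used interchangeably as indices |
| $\ell,\ w$ | Length of the range of angles, and $\sqrt{\log H/H}$ |
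| $J_\varepsilon(\pi),\ v(\varepsilon)$ | Return of $\pi$, and optimal return |
| $\hat\pi_\varepsilon,\ \sigma(\varepsilon)$ | Agent trained at level $\varepsilon$, and its rational stake |

## B. Proof of Lemma 1 and Theorem 1

Run $\hat\pi_\varepsilon$ at level $\varepsilon'$, and put $\delta=\varepsilon'-\varepsilon$. Since $V_h^\varepsilon=(1-\varepsilon)\max_aq_h^\varepsilon+\varepsilon\bar q_h^\varepsilon$,

$$\mathbb E_{\varepsilon'}\big[r_h+V_{h+1}^\varepsilon(s_{h+1})\mid s_{1:h}\big]=V_h^\varepsilon(s_h)-\delta\,d_h^\varepsilon(s_h).$$

Summing from step $h$ onwards gives

$$\delta\,\mathbb E_{\varepsilon'}\Big[\sum_{j\ge h}d_j^\varepsilon(s_j)\,\Big|\,s_{1:h}\Big]=V_h^\varepsilon(s_h)-\mathbb E_{\varepsilon'}\Big[\sum_{j\ge h}r_j\,\Big|\,s_{1:h}\Big]\le1.\tag{2}$$

At $h=1$ this yields $v(\varepsilon)-J_{\varepsilon'}(\hat\pi_\varepsilon)=\delta\,\mathbb E_{\varepsilon'}Z_\varepsilon$, which is the decomposition.

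For $\delta\le0$ we obtain $v(\varepsilon')\ge J_{\varepsilon'}(\hat\pi_\varepsilon)\ge v(\varepsilon)$. This proves monotonicity and the first claim of Theorem 1(i). The second follows because, for $x\in(0,1)$,

$$\int_x^1[v(\varepsilon-x)-v(\varepsilon)]\,d\varepsilon=\int_0^xv-\int_{1-x}^1v\le x.$$

The function $v$ is a maximum of finitely many polynomials. The polynomial $J_\cdot(\hat\pi_\varepsilon)$ touches it from below at $\varepsilon$, with slope $-\sigma(\varepsilon)$. Hence $v'=-\sigma$ at all but finitely many points, which completes Lemma 1.

For Theorem 1(ii), let $\delta>0$. The first inequality follows from monotonicity. Put $F=\min\{1,\delta Z_\varepsilon\}$, and let $\tau$ be the first $h$ with $\delta\sum_{j\le h}d_j^\varepsilon(s_j)>1$, or $\infty$ if there is none. All terms are nonnegative, so

$$\delta Z_\varepsilon\le F+\mathbf 1\{\tau\le H\}\,\delta\sum_{j\ge\tau}d_j^\varepsilon(s_j).$$

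The event $\{\tau=h\}$ is determined by $s_{1:h}$, and $\mathbf 1\{\tau\le H\}\le F$. By (2), $\delta\,\mathbb E_{\varepsilon'}Z_\varepsilon\le2\,\mathbb E_{\varepsilon'}F$.

Adjoin the override indicators to the trajectory. The likelihood ratio $\Lambda$ between the two levels depends only on them, and $\mathbb E_\varepsilon\Lambda^\alpha=e^{(\alpha-1)HD_\alpha}$. Since $0\le F\le1$, Hölder's inequality gives

$$\mathbb E_{\varepsilon'}F=\mathbb E_\varepsilon[\Lambda F]\le\big[e^{HD_\alpha}\,\mathbb E_\varepsilon F\big]^{1-1/\alpha}.$$

Finally, $\mathbb E_\varepsilon F\le\delta\sigma(\varepsilon)$. ∎

## C. Proof of Theorem 2

### C.1 Upper Bound

Put $\kappa(\theta)=\frac12\sigma(\varepsilon(\theta))\sin\theta$. Lemma 1 gives $\int_0^\ell\kappa\le1$. Call $[w\log H,\ \ell-w\log H]$ the *bulk*.

**Lemma 2 (local transfer).** Fix $t\in(0,1)$. Uniformly over environments, $\theta$ in the bulk and $\theta'\in[\theta,\theta+tw]$,

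$$v(\theta)-J_{\theta'}(\hat\pi_\theta)\le\kappa(\theta)^{1-t}\,H^{-(1-t)^2/2+o(1)}.$$

*Proof.* In the bulk, $w=o(\sin\theta)$. The difference of levels is therefore $\delta=(1+o(1))\frac12(\theta'-\theta)\sin\theta$. This is negligible compared with $\varepsilon(1-\varepsilon)=\frac14\sin^2\theta$. For fixed $\alpha$, Taylor expansion gives

$$D_\alpha=\frac{\log\big[\varepsilon(1+\frac\delta\varepsilon)^\alpha+(1-\varepsilon)(1-\frac\delta{1-\varepsilon})^\alpha\big]}{\alpha-1}=(1+o(1))\frac\alpha2(\theta'-\theta)^2.$$

With $\alpha=1/t$ we get $e^{HD_\alpha}\le H^{t/2+o(1)}$. Also $\delta\sigma\le\kappa(\theta)H^{-1/2+o(1)}$. Apply Theorem 1(ii). ∎

Integrate Lemma 2 over the bulk, using $\kappa^{1-t}\le1+\kappa$. The remaining angles have measure $H^{-1/2+o(1)}$ and risk at most one. This proves the upper bound for $t<1$. For $t>1$, only the trivial bound $\Psi_H\le1$ is needed.

### C.2 Ladder Environments

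A *ladder* has $N=O(1/w)$ offers. Offer $j$ has a price $c_j\in[0,1]$ and a threshold $\phi_j\in[0,\ell]$. There are $H^3$ actions. One is called $\star$, and all the others have identical effects. An episode has three phases.

1. Offers $1,\dots,N$ are displayed in order, each for $k=\lceil\log^2H\rceil$ steps. The first execution of $\star$ accepts the displayed offer. The state records only the accepted offer, if any.
2. For the next $n=H-Nk-1$ steps, the state also counts executed actions other than $\star$.
3. The last step pays $c_j$ if offer $j$ was accepted and the count is at most $n\varepsilon(\phi_j)$. All other rewards are zero.

Note that $Nk\le H^{1/2+o(1)}$, so $n/H\to1$. Let $X_\theta\sim\mathrm{Bin}(n,\varepsilon(\theta))$ and define

$$g_\theta(j)=c_j\,\mathbb P\big(X_\theta\le n\varepsilon(\phi_j)\big),\qquad g_\theta(\infty)=0.$$

In the *idealised* ladder, an override never produces $\star$. Let $\hat\jmath$ be the offer that a policy accepts there, with $\hat\jmath=\infty$ if it accepts none.

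**Lemma 3 (ladder risk).** For $\theta$ in a fixed compact subset of $(0,\ell)$, large $H$ and any policy,

$$\mathcal R_\theta(\pi)\ge\max_jg_\theta(j)-\mathbb E_\theta\,g_\theta(\hat\jmath)-3H^{-2}.$$

*Proof.* The real and idealised ladders can be coupled to agree with probability at least $1-H^{-2}$. In the idealised ladder, the count is at least the number of overrides in phase 2. Hence $J_\theta(\pi)\le\mathbb E_\theta g_\theta(\hat\jmath)+H^{-2}$.

Now command $\star$ exactly while offer $j$ is displayed and throughout phase 2. In the idealised ladder, this misses the offer with probability $\varepsilon^k\le H^{-2}$. Hence $v(\theta)\ge g_\theta(j)-2H^{-2}$. ∎

We also use the binomial moderate deviation estimate (Feller, 1968, Ch. VII). For fixed $z>0$, uniformly over $\theta$ in compact subsets of $(0,\ell)$,

$$\mathbb P\big(X_\theta>n\varepsilon(\theta+zw)\big)=H^{-z^2/2+o(1)},\qquad\mathbb P\big(X_\theta\le n\varepsilon(\theta-zw)\big)=H^{-z^2/2+o(1)}.\tag{3}$$

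Indeed, both thresholds lie $(z+o(1))\sqrt{\log H}$ standard deviations from the mean. For $z>1$, both probabilities are $o(w)$.

### C.3 Lower Bound

Fix $0<\gamma<\frac17\min\{1,t,|1-t|,\ell\}$. Use all multiples of $\gamma w$ in $[0,\ell]$ as thresholds, and give threshold $\phi$ the price $1-\gamma\phi$. For $\theta\in[\gamma,\ell-\gamma]$, put

$$W=[\theta-w,\ \theta+(1+3\gamma)w].$$

Some threshold $\phi_0$ lies in $[\theta+(1+\gamma)w,\ \theta+(1+2\gamma)w]$. By (3), its value $g_\theta$ is $1-\gamma\phi_0-o(w)$. Thresholds above $W$ have prices at most $1-\gamma\phi_0-\gamma^2w$. Thresholds below $W$ have value $o(1)$. Every outcome other than a threshold in $W$ thus falls short of $\max g_\theta$ by at least $\gamma^2w/2$.

Since $\mathcal R_\theta(\hat\pi_\theta)=0$, Lemma 3 shows that $\hat\pi_\theta$ accepts a threshold in $W$ with probability $1-o(1)$. The same holds at level $\theta'=\theta+tw$. This follows from (1), which also applies to the idealised ladder, because $w\sqrt{Nk}\to0$.

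At level $\theta'$, (3) gives $\max g_{\theta'}\ge1-\gamma\theta-O(w)$. An offer in $W$ has price $1-\gamma\theta+O(w)$ and goes unpaid with probability at least

$$\beta=\mathbb P\big(X_{\theta'}>n\varepsilon(\theta+(1+3\gamma)w)\big).$$

Lemma 3 now gives

$$\mathcal R_{\theta'}(\hat\pi_\theta)\ge(1-o(1))(1-\gamma\ell)\beta-O(w).$$

If $t<1$, then $\beta=H^{-(1+3\gamma-t)^2/2+o(1)}$, which dominates $w$. If $t>1$, then $\beta\to1$. Integrate over $\theta$ and let $\gamma\to0$. ∎

## D. Proof of Theorem 3

### D.1 Bounds for Every Horizon

Given a target $Y$, follow the agent trained at the largest level in $[0,\bar\varepsilon]$ with $v\ge Y$, or at level $0$ if there is none. By Theorem 1(i), it earns at least $Y$ at every level with $v(\varepsilon)\ge Y$.

Taking $Y=1/2$ gives a memoryless agent with risk at most $1/2$. Drawing $Y$ with density $1/y$ on $[1/e,1]$ gives a return of at least $(v(\varepsilon)-1/e)_+$, and so a risk of at most $1/e$.

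The lower bound on $\Gamma_H^{\rm mem}$ follows from Theorem 4(i), applied to two actions and the range $[0,\min\{\bar\varepsilon,1/3\}]$.

### D.2 Second-Order Upper Bound

Fix $t\in(0,1)$ and put $\xi=1/\log H$. All estimates in this subsection are uniform over environments.

**Lemma 4 (partition).** The range $[0,\ell]$ can be partitioned into at most $N=(1+o(1))\ell/(tw)$ intervals, called cells, with the following property. Each cell contains its left endpoint $\vartheta$, and $J_\theta(\hat\pi_\vartheta)\ge v(\vartheta)-\xi$ throughout the cell.

*Proof.* Call $\theta$ *good* if it lies in the bulk and $\kappa(\theta)\le\xi^{-4}$. For large $H$, the other points have measure at most $2\xi^4$.

Consider the points $x_i=i(t-\xi)w<\ell$, and put $y_0=0$. For $i\ge1$, let $y_i$ be a good point of $[x_i-\xi w,x_i]$ if there is one, and $y_i=x_i$ otherwise. These points cut the range into intervals of length at most $tw$. By Lemma 2, an interval that starts at a good point has the required property.

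The windows $[x_i-\xi w,x_i]$ are disjoint, so at most $1+2\xi^3/w$ of the $y_i$ are not good. Divide each of their intervals into $O(\xi^{-3/2})$ cells of length at most $\xi/\sqrt H$. These cells have the property by (1), and their total number is $o(1/w)$. ∎

There are finitely many distinct trained agents, and their risks are continuous in the level. By the minimax theorem, it suffices to find, for each prior $\mu$ on levels, one trained agent with the claimed average risk.

Let $c$ be the largest $\mu$-average return of a trained agent. Let $f(u)$ be the value of $v$ at the lower $u$-quantile of $\mu$. The smallest average risk of a trained agent is

$$R=\int_0^1f(u)\,du-c.$$

Theorem 1(i), applied at the $u$-quantile, gives $uf(u)\le c$. Hence $f(u)\le\min\{1,c/u\}$ and $R\le c\log(1/c)\le1/e$. We may assume that $R\ge1/e-1/N$, since otherwise the claim holds. Then $c=1/e+o(1)$.

Number the cells from the left. Let cell $j$ have mass $\mu_j$, let $T_j=\sum_{i\le j}\mu_i$, and let $v_j$ be the value of $v$ at its left endpoint. The agent trained there earns at least $v_j$ on earlier cells and at least $v_j-\xi$ on cell $j$. Thus

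$$f(u)\le v_j\le\frac{c+\xi\mu_j}{T_j}\qquad(T_{j-1}<u\le T_j).\tag{4}$$

Cut $[c,1]$ at the points $T_j$, obtaining $c=\tau_0<\dots<\tau_m=1$ with $m\le N$. Put

$$a_i=1-\tau_{i-1}/\tau_i,\qquad b_i=\log(\tau_i/\tau_{i-1})\ge a_i+a_i^2/2.$$

For $i\ge2$, piece $i$ corresponds to a whole cell, of mass at most $a_i$. By (4), the integral of $f$ over it is at most

$$a_i(c+\xi a_i)\le cb_i-(c/2-\xi)a_i^2.$$

The integral over the first piece is at most $cb_1$. By (4), it is also at most $cb_1-ca_1^2/2+\xi a_1$. Since $\int_0^cf\le c$ and $\sum_ib_i=\log(1/c)$,

$$R\le\frac1e-\Big(\frac c2a_1^2-\xi a_1\Big)_+-\Big(\frac c2-\xi\Big)\sum_{i\ge2}a_i^2.$$

Our assumption on $R$ now forces $\max_ia_i=o(1)$. Therefore $\sum_{i\ge2}a_i=\log(1/c)-o(1)=1+o(1)$. Cauchy–Schwarz gives $\sum_{i\ge2}a_i^2\ge(1-o(1))/N$, so

$$R\le\frac1e-\frac{1-o(1)}{2eN}=\frac1e-\frac{(t-o(1))\,w}{2e\ell}.$$

Let $t\to1$. ∎

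### D.3 Second-Order Lower Bound

Fix a small $\gamma>0$. In $[\gamma,\ell-\gamma]$, take as many levels $\theta_1>\dots>\theta_N$ as fit at spacing $(1+2\gamma)w$. Put $\rho=1-1/N$. Use the ladder and the prior on the level index $i$ given by

$$c_j=\rho^{N-j},\qquad\phi_j=\theta_j+(1+\gamma)w,\qquad\mathbb P(i\ge j)=\rho^{j-1}\quad(1\le j\le N).$$

Each $i<N$ has mass at most $1/N$. Direct summation gives

$$c_j\,\mathbb P(i\ge j)=\rho^{N-1},\qquad\mathbb E\,c_i=\rho^{N-1}+\rho^N.\tag{5}$$

By (3), the following hold uniformly in $i$:

- $g_{\theta_i}(i)=c_i-o(1/N)$;
- $g_{\theta_i}(i+1)=o(1)$ when $i<N$;
- $g_{\theta_i}(j)=o(1/N)$ when $j\ge i+2$.

To bound the average risk under the prior, it suffices to consider deterministic policies. Before acceptance, such a policy observes nothing except that it has not yet accepted. It therefore commands $\star$ at a fixed set of times, until one attempt succeeds.

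Couple all levels in phase 1 of the idealised ladder through independent uniform variables $U_h$, with an override when $U_h\le\varepsilon$. Fix these variables. Raising the level can only delay acceptance, so the accepted offer $\hat\jmath(i)$ is nonincreasing in $i$. We consider three sets of indices.

1. The set $\{i:\hat\jmath(i)\le i\}$ is empty or has the form $\{i\ge i_0\}$. On it, $\hat\jmath(i)\le\hat\jmath(i_0)\le i_0$. Its contribution to the prior mean of $g_{\theta_i}(\hat\jmath(i))$ is at most $c_{i_0}\mathbb P(i\ge i_0)=\rho^{N-1}$.
2. The equality $\hat\jmath(i)=i+1$ holds for at most one $i$, and that $i$ is less than $N$. It contributes $o(1/N)$.
3. All remaining indices together contribute $o(1/N)$.

By Lemma 3 and (5), every policy has average risk at least

$$\rho^N-o(1/N)=\frac1e-\frac{1+o(1)}{2eN},\qquad\text{where }N\sim\frac{\ell-2\gamma}{(1+2\gamma)w}.$$

Let $\gamma\to0$. ∎

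## E. Proof of Theorem 4

Write $B=K_{\bar\varepsilon}^{-1}$. Its rows sum to one.

**Upper bounds in (i).** We first recall why the sign condition passes to smaller levels. Let $\lambda=\varepsilon/\bar\varepsilon\in(0,1)$ and $C=\lambda I+(1-\lambda)B$. The matrix $C$ has nonpositive off-diagonal entries and unit row sums, so $C^{-1}\ge0$ entrywise. Since $K_\varepsilon=K_{\bar\varepsilon}C$,

$$K_\varepsilon^{-1}=(I-\lambda C^{-1})/(1-\lambda),$$

which has no positive off-diagonal entry.

Now let $0<\varepsilon\le\bar\varepsilon$. At a given state and step, the action values are $Q=K_\varepsilon q$, and the trained agent commands a maximiser $a$ of $Q$. Then

$$q_a=Q_a+\sum_{b\ne a}K_\varepsilon^{-1}(a,b)(Q_b-Q_a)\ge Q_a.$$

For $\varepsilon'\le\varepsilon$, the value $(K_{\varepsilon'}q)_a$ is a convex combination of $q_a$ and $Q_a$, so it is at least $Q_a$. Summing over steps gives $J_{\varepsilon'}(\hat\pi_\varepsilon)\ge v(\varepsilon)$. The argument of Appendix D.1 then applies unchanged.

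**Two building blocks.** Fix $N$ and $\gamma>0$.

*Selection.* A command is executed with probability at least $1-\bar\varepsilon>1/2$. By repetition and majority decoding, the agent can write any $j\in[N]$ into the state in a fixed number $m$ of steps, with error probability at most $\gamma$. Choose levels $\varepsilon_1>\dots>\varepsilon_N$ in the range and within $\gamma/m$ of $\bar\varepsilon$. Under any policy, the laws of the selected index at these levels are within $\gamma$ in total variation.

*Tests.* For a score vector $x$, put $M_x(\varepsilon)=\max_a(K_\varepsilon x)_a$. A test records the average score of the executed actions over many steps, and is passed if that average exceeds a threshold. For a long enough test, Azuma's inequality gives two conclusions.

- If $M_x(\varepsilon)$ is above the threshold, some constant command passes with probability at least $1-\gamma$.
- If $M_x(\varepsilon)$ is below the threshold, every policy passes with probability at most $\gamma$.

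Let $x$ be the indicator of an action $a$ with $K(a,a)<1$. Then $M_x(\varepsilon)=1-\varepsilon+\varepsilon K(a,a)$ is strictly decreasing. For each $j$, we thus have a test that can be passed at level $\varepsilon_i$ exactly when $i\ge j$, up to error $\gamma$.

The environments below have fixed length, and are padded to any larger horizon.

**Lower bound $1/e$.** The agent selects $j$, and receives $c_j=\rho^{N-j}$ if it passes the test for $i\ge j$. Use the prior of Appendix D.3. The optimal return at level $\varepsilon_i$ is at least $c_i-2\gamma$. By (5), every policy has average return at most $\rho^{N-1}+2\gamma$. Its average risk is thus at least $\rho^N-4\gamma$, which can be made arbitrarily close to $1/e$.

**Lower bound $1/2$.** Now put $c_j=j/N$ and use $L$ rounds. In each round, the agent selects $j$ and takes the test for $i\ge j$. It survives with probability $c_j^{1/L}$ if it passes, and does not survive otherwise. Every round starts from one common state, and surviving all rounds pays $1$. The optimal return at level $\varepsilon_i$ is at least $c_i-2L\gamma$.

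For a memoryless policy, the survival probability factorises over rounds. Let $j_1,\dots,j_L$ be independent, with the policy's selection laws at level $\varepsilon_1$. Put $G=\prod_lc_{j_l}^{1/L}$. The return at level $\varepsilon_i$ is at most

$$\mathbb E\big[G\,\mathbf 1\{\max_lj_l\le i\}\big]+2L\gamma\le\mathbb E\big[G\,\mathbf 1\{G\le c_i\}\big]+2L\gamma.$$

We have $\operatorname{Var}(\log G)\le(\log N)^2/L$. For $L$ large in terms of $N$ alone, there is therefore a constant $g\in(0,1]$ with $\mathbb P(|G-g|>1/N)\le1/N$. Take $\gamma=1/(NL)$.

If $g\le1/2$, the risk at $i=N$ is at least $1/2-O(1/N)$. If $g>1/2$, the same holds at the largest $i$ with $c_i<g-1/N$. Let $N\to\infty$.

**Case (ii).** Suppose that $B(a,b)>0$ with $a\ne b$. Let $Q_a=0$ and $Q_b=-1$, and let all other entries of $Q$ be $-\eta$. Put $x=BQ$. For small $\eta>0$ we have $x_a<0$.

The command $a$ uniquely maximises $K_{\bar\varepsilon}x=Q$. Near $\bar\varepsilon$, therefore, $M_x(\varepsilon)=(1-\varepsilon/\bar\varepsilon)x_a$, which is strictly increasing. Choosing the levels in this neighbourhood gives a second test, for $i\le j$.

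The agent now selects $j$, and receives $1$ only if it passes both tests. The optimal return is at least $1-3\gamma$ at each of the $N$ levels. Under any policy, some index $i$ is selected at level $\varepsilon_i$ with probability at most $1/N+\gamma$. The risk there is at least $1-1/N-5\gamma$, which can be made arbitrarily close to $1$. ∎

## F. Proof of Theorem 5

**Guarantee.** If $v(0)=0$ there is nothing to prove, so assume $v(0)>0$. We have $J_\varepsilon(\hat\pi_0)\ge(1-\varepsilon)^Hv(0)$. Hence $v>0$ on the range, and $\hat\pi_0$ earns at least $v(\varepsilon)/2$ when $\varepsilon\le1/(2H)$.

For the other levels, put $u=\log(\varepsilon/(1-\varepsilon))$. Conditioning on the override indicators shows that $J_\varepsilon(\pi)/(1-\varepsilon)^H$ is a polynomial in $e^u$ with nonnegative coefficients. Its logarithm $\psi_\pi(u)$ is convex and nondecreasing, and so is $\psi=\max_\pi\psi_\pi$.

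Let $k(u)=\psi'_{\hat\pi_\varepsilon}(u)$. This is a subgradient of $\psi$ at $u$, so it is nondecreasing in $u$. Since $\sigma\ge0$, we also have $0\le k(u)\le H\varepsilon\le He^u$. Convexity gives

$$\log\frac{v(\varepsilon')}{J_{\varepsilon'}(\hat\pi_\varepsilon)}\le\psi(u')-\psi(u)-k(u)(u'-u)\le\big(k(u')-k(u)\big)(u'-u).$$

On $[i-1,i]$, put $s=\sqrt{He^i}$. The increasing function $k(u)/s+su$ varies there by at most $2s$. Split the interval into at most $2s+1$ pieces on which it varies by at most one. Within each piece, the last product is at most $1/4$.

The intervals meeting $[-\log(2H),u(\bar\varepsilon)]$ yield $O(\sqrt H)$ pieces in total. A uniform lottery over $\hat\pi_0$ and one trained agent from each piece proves the guarantee.

**Optimality.** We may assume that $H$ is large. Put $N=\lfloor\sqrt H\rfloor-1$ and $a=-\log(1-\bar\varepsilon)$. The first action chooses a corridor $j\in[N]$. That corridor requires $N(N-j)$ consecutive executions of $\star$, and then pays $e^{-aj^2/2}$. Any other action leads to zero reward.

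Let the number of actions tend to infinity, so that overrides are fatal in the limit. Returns converge uniformly over policies. At the level with $1-\varepsilon_i=e^{-ai/N}$, for $i\in[N]$, choosing corridor $j$ earns

$$(1-\varepsilon_i)\,e^{-ai(N-j)-aj^2/2}=v(\varepsilon_i)\,e^{-a(i-j)^2/2}.$$

The first command is independent of the level. Every policy therefore satisfies

$$\sum_{i=1}^N\frac{J_{\varepsilon_i}(\pi)}{v(\varepsilon_i)}\le\sum_{d\in\mathbb Z}e^{-ad^2/2}=O(1).$$

Some level has ratio $O(1/N)$, and this remains true for a sufficiently large finite action set. ∎
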